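# Real-Time Deferrable Load Control Beyond Variance: The Exact Price of Certainty Equivalence under Valley Filling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With perfect predictions, the deferrable load schedule that minimizes the variance of aggregate load also minimizes every convex cost summed over time. We ask how much of this survives in real time. We study the model predictive controller of Gan, Wierman, Topcu, Chen and Low in the valley-filling regime of their analysis, with predictions that are conditional means but otherwise arbitrary. The benchmark is the best real-time controller for the same instance. When flatness is measured in $L^p$, $1<p<\infty$, the worst-case ratio over all horizons and prediction laws is exactly Choi's constant $c_p$ from the theory of martingale transforms. For the worst-case peak deviation over $T$ slots, the ratio is $(2+o(1))\ln T$. We then consider other controllers that see only point predictions, assuming that the loads can follow their targets. If $p$ is known, changing one gain gives a ratio of at most 13. If one controller must serve all even convex costs, the best possible factor is $(2+o(1))\ln T/\ln\ln T$.

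## Keywords

Deferrable load control; Model predictive control; Certainty equivalence; Martingale transforms

## 1. INTRODUCTION

Electric vehicles and other deferrable loads can absorb fluctuations in renewable generation and so flatten the aggregate load. What counts as flat depends on the operator. Balancing energy is measured by absolute deviations, generation costs grow superlinearly, and equipment is sized for the peak.

With perfect predictions these differences do not matter, because one schedule is optimal for every cost $\sum_t U(d(t))$ with $U$ convex [12]. Gan, Wierman, Topcu, Chen and Low [13] invoke this fact to adopt variance as their objective without loss of generality. They then design a real-time controller, which we call MPC, and compute its expected variance when it can fill the valleys of the predicted load at every step.

The invariance, however, is a deterministic statement. A real-time controller that cares about peaks may hedge against a bad forecast revision, and one that cares about balancing energy may wait for better information. MPC does neither.

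*Summary and contributions of this paper.*

**We determine how much is lost by controlling for variance when the true cost is something else.** We assume throughout that predictions are conditional means and that MPC is valley-filling. There are three contributions.

First, for $1<p<\infty$, the $L^p$ deviation of MPC from a flat profile is at most $c_p$ times that of any real-time controller. Here $c_p$ is the constant determined by Choi [10]. No smaller factor holds for all horizons and prediction laws (Theorem 1). The constant appears because, at a uniformly random time slot, the load of MPC is a martingale transform of the load of *every* other controller.

Second, the guarantee fails at both ends of the scale. The worst-case ratio is $(2+o(1))\ln T$ for $p=\infty$ and $\Theta(\ln T)$ for $p=1$ (Theorem 2).

Third, we determine how much of this loss can be avoided using the same point predictions, provided the loads can follow the resulting targets. For each given $p\in[1,\infty]$, a change of gain achieves ratio 13 (Theorem 3). For all even convex costs at once, the optimal factor is $(2+o(1))\ln T/\ln\ln T$, even if nonlinear and randomized controllers are allowed (Theorem 4).

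*Related work.*

The closest work is [13] and its sequel [9], which give the mean, the worst case and the concentration of the load variance of MPC under valley filling. Neither treats another cost. Tang and Zhang [16] study the gap between an MPC scheme and the optimal online policy under a convex charging cost. Optimality of certainty equivalence for quadratic costs is classical [15]. The continuous-time version of our energy constraint is studied by Biagini and Žitković [5]. We know of no earlier sharp ratio for MPC in this problem with a nonquadratic cost.

The offline invariance reflects the existence of a least majorized base of a polymatroid [11]. For adversarial inputs, Bansal, Kimbrel and Pruhs [3] give a speed scaling algorithm that is competitive for both energy and peak speed. Banerjee, Deo-Campo Vuong and Kleinberg [1] show that water-filling is minimax optimal for a broad class of objectives at once. Those results concern nonnegative loads and hindsight benchmarks. Here the hindsight optimum has zero deviation, so we compare with the best real-time controller on each instance.

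Our tools come from Burkholder [8] and Choi [10]. Choi's constant is also the norm of certain Fourier multipliers [4]. Our extremal example is a staircase of the kind used in [6].

# 2. MODEL OVERVIEW AND NOTATION

## 2.1 Loads and predictions

There are $T\ge2$ slots, and $k_t=T-t+1$ of them remain at time $t$. Information is described by a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, and $\mathbf E_t$ is expectation given $\mathcal F_t$. Let $X$ be the total energy over the horizon, that is, base load plus all deferrable requests. It is integrable and $\mathcal F_T$-measurable. Put

$$X_t=\mathbf E_tX,\qquad u=X/T,\qquad u_t=X_t/T .$$

Predictions are conditional means, so $X_t$ is known at time $t$. This covers the causal filter model of [13] when its innovations and arrivals are independent. An *instance* is a filtered probability space together with $X$.

A *load path* is an adapted integrable process $d$ with

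$$\sum_{t=1}^T d(t)=X. \tag{1}$$

The aggregate load of any real-time controller satisfies (1), whatever the deadlines and rate limits. We compare against all load paths, which only strengthens the upper bounds.

A *point-prediction controller* produces a load path by choosing $d(t)$ from $T$, $X_1,\dots,X_t$ and possibly independent randomness. It does not know the law of the predictions. The competing load path may depend on that law.

Any instance on a finite probability space can be realized physically, up to an irrelevant constant shift. Put all base load in slot $T$, and take one deferrable load with request $TB$ and rate limits $[0,2B]$. For large $B$, MPC is valley-filling and any finitely many given load paths are feasible. The lower bounds in Theorems 1, 2 and 4 use only finite instances.

## 2.2 Measures of flatness

For a process $y$, let

$$\|y\|_p=\Big(\frac1T\sum_{t=1}^T\mathbf E|y(t)|^p\Big)^{1/p},\qquad \|y\|_\infty=\operatorname{ess\,sup}\max_t|y(t)| .$$

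Then $\|d-u\|_2^2$ is the expected load variance of [13]. The *$p$-ratio* of a controller at horizon $T$ is the least $C$ such that its load path $d$ satisfies

$$\|d-u\|_p\le C\,\|d'-u\|_p$$

for every instance and every load path $d'$. The controller is *$C$-universal* if

$$\mathbf E\sum_t U\Big(\frac{d(t)-u}{C}\Big)\le \mathbf E\sum_t U\big(d'(t)-u\big) \tag{2}$$

for every instance, every load path $d'$ and every even convex $U:\mathbb R\to\mathbb R$.

## 2.3 Choi's constant

For $1<p<\infty$, let $p'=p/(p-1)$ and $p^*=\max(p,p')$. Let $c_p$ be the least constant such that

$$\Big\|\sum_i\epsilon_i\delta_i\Big\|_{L^p}\le c_p\Big\|\sum_i\delta_i\Big\|_{L^p} \tag{3}$$

for all finite real martingale difference sequences $(\delta_i)$, with arbitrary first term, and all numbers $\epsilon_i\in\{0,1\}$. Orthogonality gives $c_2=1$, and duality gives $c_p=c_{p'}$. Burkholder's sharp constant $p^*-1$ for multipliers $\pm1$ [8] implies $p^*/2-1\le c_p\le p^*/2$. Choi [10] determined $c_p$ and showed that

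$$c_p=\frac p2+\frac12\ln\frac{1+e^{-2}}2+O(1/p)\qquad(p\to\infty).$$

# 3. ALGORITHM DESIGN

## 3.1 Control for variance

At each time, MPC (Algorithm 2 of [13]) minimizes the variance of the predicted remaining load. In the valley-filling regime its plan is flat, and equation (13) of [13] reads

$$d(t)=\frac1{k_t}\Big(X_t-\sum_{s<t}d(s)\Big). \tag{4}$$

As in [13], we take (4) as the model of MPC.

PROPOSITION 1. *The path (4) is the unique load path that is a martingale.*

Indeed, subtracting consecutive cases of (4) gives

$$d(t)-d(t-1)=(X_t-X_{t-1})/k_t. \tag{5}$$

Conversely, if $d$ is a martingale, applying $\mathbf E_t$ to (1) gives (4).

## 3.2 Control for a known exponent

Equation (4) can be written as $d(t)=u_t+\frac1{k_t}\sum_{s<t}(u_t-d(s))$. Thus MPC follows the predicted mean and clears a fraction $1/k_t$ of its backlog. Our first controller changes that fraction. Running a constant factor faster than the nominal plan is an idea from speed scaling [2].

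> **Algorithm G** (tuned gain)
>
> **Input:** $p\in[1,\infty]$. Set $\kappa=2(1-1/p)$, $\theta_1=1$, and $\theta_k=\kappa/(k-1+\kappa)$ for $k\ge2$.
>
> **Output:** $d(t)=u_t+\theta_{k_t}\sum_{s<t}\big(u_t-d(s)\big)$.

For $p=2$ this is MPC. For $p=\infty$ it reacts about twice as fast, and for $p=1$ it holds the backlog until the last slot.

## 3.3 Control for an unknown cost

Define

$$Z_t=\sum_{s<t}(u_t-u_s).$$

This is a martingale with $Z_1=0$ and $Z_T=X-\sum_su_s$. Our second controller acts on it only at a few checkpoints, in the spirit of infrequent re-solving in revenue management [7].

> **Algorithm S** (sparse corrections)
>
> **Input:** an integer $M\ge2$. Set $n=\lceil\log_MT\rceil$, $t_0=1$, $t_j=T+1-M^{n-j}$ for $1\le j\le n$, and $t_{n+1}=T+1$.
>
> **Output:** $d(t)=u_t$ for $t<t_1$, and
> $$d(t)=u_t+\frac{Z_{t_j}-Z_{t_{j-1}}}{t_{j+1}-t_j}\quad\text{for } t_j\le t<t_{j+1},\ 1\le j\le n.$$

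Both algorithms are point-prediction controllers. Their guarantees apply to a physical fleet when it can follow these targets, which is the analogue of the valley-filling assumption.

# 4. PERFORMANCE EVALUATION

We address two questions:

(i) How far from optimal is MPC when the cost is not quadratic?

(ii) How much better can one do with the same predictions?

### *The loss of MPC.*

THEOREM 1. *Let $1<p<\infty$. The supremum over all horizons of the $p$-ratio of valley-filling MPC, given by (4), equals $c_p$.*

The proof is in Sections A.1–A.3. The upper bound needs no independence or stationarity. For example, the expected cubic deviation of MPC is at most $27/8$ times the real-time optimum. Its expected quartic deviation is at most 16 times the optimum, and the worst case is at least 8.5 (see Section A.2).

The theorem rests on two lemmas.

LEMMA 1. *Let $d$ be given by (4), and let $\tau$ be a uniform slot independent of $\mathcal F_T$. There is a filtration such that, for every load path $d'$, the variable $d(\tau)-u$ is the sum of the odd-numbered martingale differences of $d'(\tau)-u$.*

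The odd steps reveal forecast revisions, and these are the same for all controllers. The even steps reveal whether $\tau$ is the current slot. They record how a controller tilts its load between the present and the future, and MPC makes all of them zero.

These transforms are special, since at each deleted step one branch leaves the control problem for good. They nevertheless attain the full constant. Call an adapted process $v$ *balanced* if $\sum_tv(t)=0$.

LEMMA 2. *Let $1<p<\infty$. Let $\gamma_p$ be the supremum of $\|y\|_p/\|y-v\|_p$ over all horizons, finite filtered spaces, nonzero martingales $y$ and balanced $v$. Then $\gamma_p\ge c_p$.*

Since $c_p$ diverges as $p\to1$ and as $p\to\infty$, we treat the endpoints separately.

THEOREM 2. *At horizon $T$, the $\infty$-ratio of valley-filling MPC is $(2+o(1))\ln T$. Its $1$-ratio lies between $\ln T-1$ and $2\ln T+3$.*

The extremal instances have dependent forecast revisions, and we do not claim that the filter model of [13] attains these values. The loss is unbounded in that model too.

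PROPOSITION 2. *Consider the filter model of [13] with known arrivals, i.i.d. standard Gaussian innovations and cumulative impulse response $F(t)=(t+1)^{-1/2}$. The path (4) satisfies $\|d-u\|_1=\Omega(\sqrt{\ln T})\,\|d'-u\|_1$ for some load path $d'$.*

Both results are proven in Section A.4.

### *The best use of point predictions.*

THEOREM 3. *For every $p\in[1,\infty]$ and every horizon, Algorithm G with input $p$ has $p$-ratio at most 13.*

Hence the growth of $c_p$ is not forced by the lack of distributional information. The situation changes when the cost is also unknown.

THEOREM 4. *The infimum of all $C$ for which some point-prediction controller, possibly randomized, is $C$-universal at horizon $T$ equals*

$$(2+o(1))\frac{\ln T}{\ln\ln T}.$$

*Algorithm S attains this with $M=\lceil\ln T/(\ln\ln T)^2\rceil$. Moreover, every point-prediction controller has $1$-ratio or $\infty$-ratio at least $(1-o(1))\ln T/\ln\ln T$.*

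Theorems 3 and 4 are proven in Sections A.5 and A.6. The obstruction in Theorem 4 is that a controller with a good peak must act on a forecast that persists. A forecast that later collapses then makes it undo its work, and this can happen at each of many time scales.

# 5. CONCLUDING REMARKS

Under valley filling, minimizing variance in real time loses a factor of exactly $c_p$ in $L^p$ in the worst case. This is modest for exponents near two, but it is unbounded toward balancing energy and peak deviation. With point predictions and sufficiently flexible loads, a known exponent can be served within an absolute constant, while all even convex costs together cannot.

We have not optimized the constant 13, and the exact ratio in the filter model remains to be found. Our upper bounds do not cover the case where deadlines or rate limits prevent the loads from following the target. The lower bound in Theorem 4 does not apply to controllers that know the prediction law.

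# 6. REFERENCES

[1] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg. Majorization minimax optimality: a new analysis paradigm for online resource allocation. arXiv:2612.04735, 2026.

[2] N. Bansal, H.-L. Chan, D. Katz, and K. Pruhs. Improved bounds for speed scaling in devices obeying the cube-root rule. *Theory of Computing*, 8, 2012.

[3] N. Bansal, T. Kimbrel, and K. Pruhs. Speed scaling to manage energy and temperature. *Journal of the ACM*, 54(1), 2007.

[4] R. Bañuelos and A. Osękowski. Martingales and sharp bounds for Fourier multipliers. arXiv:1111.7212, 2011.

[5] S. Biagini and G. Žitković. Representation of random variables as Lebesgue integrals. arXiv:2209.08629, 2022.

[6] N. Boros, L. Székelyhidi Jr., and A. Volberg. Laminates meet Burkholder functions. *Journal de Mathématiques Pures et Appliquées*, 100, 2013.

[7] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

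[8] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12(3):647–702, 1984.

[9] N. Chen, L. Gan, S. H. Low, and A. Wierman. Distributional analysis for model predictive deferrable load control. arXiv:1403.6887, 2014.

[10] K. P. Choi. A sharp inequality for martingale transforms and the unconditional basis constant of a monotone basis in $L^p(0,1)$. *Transactions of the AMS*, 330:509–529, 1992.

[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

[12] L. Gan, U. Topcu, and S. H. Low. Optimal decentralized protocol for electric vehicle charging. In *IEEE CDC*, pages 5798–5804, 2011.

[13] L. Gan, A. Wierman, U. Topcu, N. Chen, and S. H. Low. Real-time deferrable load control: handling the uncertainties of renewable generation. In *ACM e-Energy*, pages 113–124, 2013.

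[14] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[15] H. A. Simon. Dynamic programming under uncertainty with a quadratic criterion function. *Econometrica*, 24(1), 1956.

[16] W. Tang and Y. J. Zhang. A model predictive control approach for low-complexity electric vehicle charging scheduling: optimality and scalability. arXiv:1502.01456, 2015.

# APPENDIX

# A. PROOFS

## A.1 Proof of Lemma 1

For $1\le t\le T$, let $\mathcal G_{2t-1}$ be generated by the sets

$$A\cap\{\tau=s\}\quad(s<t,\ A\in\mathcal F_s),\qquad A\cap\{\tau\ge t\}\quad(A\in\mathcal F_t).$$

Obtain $\mathcal G_{2t}$ by adding the event $\{\tau=t\}$, and let $\mathcal G_{2T+1}=\mathcal F_T\vee\sigma(\tau)$. These $\sigma$-fields increase. Write $\Delta_1f=\mathbf E[f|\mathcal G_1]$ and $\Delta_if=\mathbf E[f|\mathcal G_i]-\mathbf E[f|\mathcal G_{i-1}]$ for $i\ge2$. Set

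$$Q=\sum_{i\text{ odd}}\Delta_i .$$

Step $2t$ only splits $\{\tau\ge t\}$ into $\{\tau=t\}$ and $\{\tau>t\}$. By Proposition 1, $\mathbf E_t[d(s)-u]=d(t)-u_t$ for every $s\ge t$. Hence all even differences of $d(\tau)-u$ vanish, and $Q$ fixes this variable.

The process $v=d-d'$ is balanced, so $\Delta_1v(\tau)=0$. For $2\le t\le T$, step $2t-1$ only replaces $\mathcal F_{t-1}$ by $\mathcal F_t$ on $\{\tau\ge t\}$. The relevant average,

$$\frac1{k_t}\sum_{s\ge t}v(s)=-\frac1{k_t}\sum_{s<t}v(s),$$

is $\mathcal F_{t-1}$-measurable, so $\Delta_{2t-1}v(\tau)=0$. Finally, $v(\tau)$ is $\mathcal G_{2T}$-measurable. Thus $Qv(\tau)=0$, and

$$Q\big(d'(\tau)-u\big)=d(\tau)-u.\qquad\blacksquare$$

## A.2 Proof of Lemma 2

**Duality.** Fix a finite filtered space. By Proposition 1, each adapted process is uniquely $y-v$ with $y$ a martingale and $v$ balanced. The two parts are orthogonal, because

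$$\mathbf E\sum_ty(t)v(t)=\mathbf E\Big[y(T)\sum_tv(t)\Big]=0 .$$

So $\Pi:y-v\mapsto y$ is an orthogonal projection. Adapted processes form the $L^p$ space of a finite measure space, whence

$$\|\Pi\|_{p\to p}=\|\Pi\|_{p'\to p'}\qquad(1\le p\le\infty). \tag{6}$$

Therefore $\gamma_p=\gamma_{p'}\ge1$, and it suffices to treat $p>2$. Fix $c>\gamma_p$. We show that $c_p\le c$.

Put

$$\Phi(y,v)=|y|^p-c^p|y-v|^p .$$

Let $\tilde\Phi(\cdot,v)$ be the least concave majorant of $\Phi(\cdot,v)$. Thus $\tilde\Phi(y,v)$ is the supremum of $\mathbf E\Phi(Y,v)$ over finitely valued $Y$ with mean $y$. Since $c>1$, there are $\varepsilon,C_0>0$ with

$$\Phi(y,v)\le\tilde\Phi(y,v)\le C_0|v|^p-\varepsilon|y|^p. \tag{7}$$

The function $\tilde\Phi(\cdot,v)$ is continuously differentiable. Indeed, where it touches $\Phi$ its only supergradient is $\partial_y\Phi$, and elsewhere it is locally affine. By homogeneity, $\tilde\Phi$ and $\partial_y\tilde\Phi$ are jointly continuous for $v>0$.

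**A staircase.** Let $w,\alpha,\beta>0$ with $\alpha+\beta=p$, and put $s_1=1-1/\alpha$, $s_2=1-1/\beta$. We claim that

$$G(w,\alpha):=\alpha\tilde\Phi(s_1,w)+\beta\Phi(1,s_2w)\le0. \tag{8}$$

By continuity we may take $\beta$ rational. Fix a finitely valued $Y$ with mean $s_1$ and positive integers $m,n$. Set

$$h=\frac mn,\qquad \pi_1=\frac{\alpha h}{1+\alpha h},\qquad \pi_2=\frac{\beta h}{1+\beta h},$$

so that

$$\pi_is_i+(1-\pi_i)(1+h)=1\qquad(i=1,2). \tag{9}$$

Split the horizon into consecutive blocks $I_0,\dots,I_{n+1}$. Block $I_0$ is the first half. For $1\le j\le n$, block $I_j$ takes a fraction $\pi_2$ of the slots then remaining, and $I_{n+1}$ is the rest. Since $\pi_2$ is rational, some $T$ makes all lengths integers.

Define $(y,v)$ as follows, revealing each random choice when it is made.

- On $I_0$, set $(y,v)=(1,-w)$. The process is *running*.
- At the start of $I_j$, $1\le j\le n$, a running process stops with probability $\pi_1$. It then draws $Y$ and keeps $(y,v)=(1+h)^{j-1}(Y,w)$ until time $T$. Otherwise it takes $(y,v)=(1+h)^{j-1}(1+h,\,s_2w)$ on $I_j$.
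- A process still running after $I_n$ takes $(y,v)=(1+h)^n(1,w)$ on $I_{n+1}$.

By (9) with $i=1$, $y$ is a martingale. By (9) with $i=2$ and backward induction, a process running just before $I_j$ has average $v$ equal to $(1+h)^{j-1}w$ over the remaining slots. In particular $v$ is balanced.

Let $\mu=(1+h)^p(1-\pi_1)(1-\pi_2)$. Since $c>\gamma_p$,

$$\begin{aligned}0\ge\frac2T\,\mathbf E\sum_t\Phi(y(t),v(t))={}&\Phi(1,-w)+\mu^n\Phi(1,w)\\&+\sum_{j=0}^{n-1}\mu^j\Big[\pi_1\mathbf E\Phi(Y,w)+(1-\pi_1)\pi_2\Phi(1+h,s_2w)\Big].\end{aligned}$$

Because $\alpha+\beta=p$, we have $\mu=1+O(h^2)$. Letting $n\to\infty$ gives

$$0\ge\Phi(1,-w)+\Phi(1,w)+m\big[\alpha\mathbf E\Phi(Y,w)+\beta\Phi(1,s_2w)\big].$$

Divide by $m$, let $m\to\infty$ and take the supremum over $Y$. This proves (8). For $p=4$, the choice $\alpha=\beta=2$, $w=1$ gives $c^4\ge17/2$, as quoted in Section 4.

**Matching two tangents.** Fix $w$. The first term of $G$ is a perspective of a concave function, so it is concave in $\alpha$. The second term is strictly concave for the same reason. Both are bounded above. The first tends to $-\infty$ as $\alpha\to0$ by (7), and the second does so as $\beta\to0$. These statements hold uniformly for $w$ in compact subsets of $(0,\infty)$. Hence $G(w,\cdot)$ has a unique maximizer in $(0,p)$, and it is continuous in $w$.

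For any differentiable $\varphi$, the derivative of $\alpha\varphi(1-1/\alpha)$ is the value at $1$ of the tangent to $\varphi$ at $1-1/\alpha$. At the maximizer, the tangents to $s\mapsto\tilde\Phi(s,w)$ at $s_1$ and to $s\mapsto\Phi(1,sw)$ at $s_2$ therefore take a common value $A$ at $s=1$. Their slopes $B_1,B_2$ are continuous in $w$. By concavity, for all real $s$,

$$\Phi(s,w)\le A+B_1(s-1),\qquad \Phi(1,sw)\le A+B_2(s-1). \tag{10}$$

Also $G=pA-B_1-B_2$, so (8) gives

$$pA\le B_1+B_2. \tag{11}$$

Substituting $s=w$ and $s=1/w$ in (10) yields

$$A+B_1(w-1)>0,\qquad A+B_2(1/w-1)>0. \tag{12}$$

At $w=1-2/p$, (11) and (12) give $B_1<B_2$. At $w=(1-2/p)^{-1}$ they give $B_2<B_1$. So we may fix $w$ with $B_1=B_2=B$.

Adding the first inequality in (12) to $w$ times the second gives $A>0$. By (11), $B\ge pA/2$. With $\ell(s)=1+\frac p2(s-1)$, (10) now implies

$$\Phi(s,w)\le A\ell(s),\qquad\Phi(1,sw)\le A\ell(s)\qquad(s\le1). \tag{13}$$

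**Passing to all transforms.** Define $W(0,0)=0$ and otherwise

$$W(y,v)=\begin{cases}|y|^p\,\ell(v/y)&\text{if }|v|\le|y|,\\ |v|^p\,\ell(y/v)&\text{if }|y|\le|v|.\end{cases}$$

Up to a constant factor, this is Burkholder's function in rotated coordinates. Since $\Phi(ry,rv)=|r|^p\Phi(y,v)$ for all real $r$, (13) gives

$$\Phi(y,v)\le A\,W(y,v/w)\quad\text{on }\mathbb R^2 .$$

The function $W$ is concave in each variable. By symmetry and homogeneity it suffices to check $W(s,0)=(1-p/2)|s|^p$, which is clear, and $W(s,1)$. The latter is affine with slope $p/2$ on $[-1,1]$. For $|s|>1$ its second derivative is

$$\tfrac12p(p-1)(p-2)|s|^{p-3}(\operatorname{sgn}s-|s|)\le0 .$$

Its right derivative at $1$ is $p/2$, and its left derivative at $-1$ is $p(2p-3)/2\ge p/2$. So it is concave.

Now let $f_j=\sum_{i\le j}\delta_i$ and $g_j=\sum_{i\le j}\epsilon_i\delta_i$ be as in (3), with $\delta_i\in L^p$. The pair $(g_j,(g_j-f_j)/w)$ starts on a coordinate axis, where $W\le0$. Each later step changes only one coordinate, by a martingale difference. Jensen's inequality gives

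$$\mathbf E|g_j|^p-c^p\,\mathbf E|f_j|^p\le A\,\mathbf EW\big(g_j,(g_j-f_j)/w\big)\le0 .$$

Thus $c_p\le c$. ■

## A.3 Proof of Theorem 1

Lemma 1 and (3) give $\|d-u\|_p\le c_p\|d'-u\|_p$.

For the converse, take a pair $(y,v)$ as in Lemma 2, with horizon $T'$, and *pad* it as follows. Multiply both processes by an independent fair sign revealed in their first slot. Then prepend $T-T'$ slots in which $y=v=0$ and nothing is revealed. The process $y$ is still a martingale.

With $X=\sum_ty(t)$, the MPC path is $y$, and $y-v$ is another load path. As $T\to\infty$,

$$\sum_{t=1}^T\mathbf E|u|^p=T^{1-p}\,\mathbf E|X|^p\to0 .$$

So $\|y-u\|_p/\|y-v-u\|_p$ tends to the original quotient $\|y\|_p/\|y-v\|_p$. Lemma 2 completes the proof. ■

## A.4 Proofs of Theorem 2 and Proposition 2

**Upper bounds.** Let $|f|\le1$ in the setting of Section A.1. The difference $\Delta_{2t}f$ vanishes on $\{\tau<t\}$ and has absolute value at most $2$ on $\{\tau=t\}$. On $\{\tau>t\}$ it is $1/k_t$ times a difference of two conditional means, so its absolute value is at most $2/k_t$. Hence $|f-Qf|\le2+2\ln T$, and $\|Q\|_{\infty\to\infty}\le3+2\ln T$. Since $Q$ is self-adjoint, the same bound holds on $L^1$. Now apply Lemma 1.

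**Lower bounds.** On a horizon $T'$, let $d'$ start at $-1$. At each later slot, if it is still at $-1$, it switches permanently to $+1$ with probability $1-\varepsilon$. Use the natural filtration and $X=\sum_td'(t)$.

In the scenario with no switch, $X_t\to T'-2t$ as $\varepsilon\to0$. By (5), the MPC path $d=\Pi d'$ then satisfies

$$d(T')\to1-\frac2{T'}-2\sum_{k=1}^{T'-1}\frac1k .$$

So for small $\varepsilon$ we have $\|d\|_\infty\ge2\ln T'-1$, while $\|d'\|_\infty=1$.

For $p=\infty$, take $T'=\lfloor T/\ln T\rfloor$ and pad to horizon $T$ as in Section A.3. Then $|u|\le1/\ln T$, so the ratio is at least $(2-o(1))\ln T$.

For $p=1$, take $T'=T$. By (6), some nonzero adapted $z$ has $\|\Pi z\|_1\ge(2\ln T-1)\|z\|_1$. With $X=\sum_tz(t)$ we have $\|u\|_1\le\|z\|_1$. Therefore $\|\Pi z-u\|_1\ge(2\ln T-2)\|z\|_1$, while $\|z-u\|_1\le2\|z\|_1$. ■

**Proof of Proposition 2.** Shift so that $X_0:=\mathbf EX=0$. The revision $X_t-X_{t-1}$ is $F(T-t)$ times the innovation at time $t$, so it has variance $1/k_t$. Hence $\mathbf E|X|\le\sqrt{1+\ln T}$.

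By (4) and (5), $d(t)$ is a centered Gaussian with variance $\sum_{j=k_t}^Tj^{-3}$. This is at least $1/(8k_t^2)$ when $2k_t\le T$. Thus

$$\sum_t\mathbf E|d(t)-u|\ge\sum_t\mathbf E|d(t)|-\mathbf E|X|=\Omega(\ln T).$$

The load path $d'=(0,\dots,0,X)$ has $\sum_t\mathbf E|d'(t)-u|\le2\,\mathbf E|X|$. ■

## A.5 Proof of Theorem 3

Given a load path $d'$, put

$$y'=d'-u,\qquad z'(t)=\mathbf E_ty'(t)=d'(t)-u_t,\qquad z(t)=d(t)-u_t .$$

Then

$$\|z'\|_p\le\|y'\|_p,\qquad Z_t=\mathbf E_t\sum_sz'(s),\qquad d-u=z-z'+y'. \tag{14}$$

It suffices to show that $\|z\|_p\le11\|z'\|_p$.

Let $1<p<\infty$, so $\kappa=2/p'$. Index each slot $t$ by $k=k_t$. Algorithm G reads $z(t)=\theta_k\big(Z_t-\sum_{s<t}z(s)\big)$, so $z_k=x_k+w_k$, where

$$x_k=\theta_k\,\mathbf E_t\sum_{j\le k}z'_j,\qquad w_k=\theta_k\sum_{j>k}(z'_j-z_j).$$

We bound both terms by the telescoping argument used for Hardy's inequality [14].

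Let $a_k=\theta_k\sum_{j\le k}|z'_j|$. Then $a_1=|z'_1|$, and for $k\ge2$,

$$(k-1+\kappa)a_k=(k-2+\kappa)a_{k-1}+\kappa|z'_k| .$$

Multiply by $a_k^{p-1}$, use $a_{k-1}a_k^{p-1}\le a_{k-1}^p/p+a_k^p/p'$, and sum. This gives

$$\frac1{p'}\sum_{k\ge2}a_k^p\le\frac\kappa p\,a_1^p+\kappa\sum_{k\ge2}|z'_k|a_k^{p-1}\le\kappa\sum_{k\ge1}|z'_k|a_k^{p-1}.$$

Hence $\sum_ka_k^p\le3\sum_k|z'_k|a_k^{p-1}$. The inequalities of Jensen and Hölder give $\|x\|_p\le\|a\|_p\le3\|z'\|_p$.

Next put $g=z'-x$. We have $w_T=0$, and for $1\le k<T$,

$$(k-1+\kappa)w_k=k\,w_{k+1}+\kappa\,g_{k+1}.$$

Take absolute values, multiply by $|w_k|^{p-1}$, and sum in the same way. The coefficient of $|w_k|^p$ becomes

$$(k-1+\kappa)-\frac k{p'}-\frac{k-1}p=\frac1{p'} .$$

Thus $\sum_k|w_k|^p\le2\sum_{k<T}|g_{k+1}||w_k|^{p-1}$. It follows that $\|w\|_p\le2\|g\|_p\le8\|z'\|_p$, and so $\|z\|_p\le11\|z'\|_p$.

For $p=1$, $z$ vanishes except for $z(T)=\sum_sz'(s)$, so $\|z\|_1\le\|z'\|_1$. For $p=\infty$ we may assume that $z'$ is bounded. The claim then follows by letting $p\to\infty$, since the gains are continuous in $\kappa$. ■

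## A.6 Proof of Theorem 4

Every even convex $U$ equals $U(0)$ plus a nonnegative mixture of the functions $(|x|-\lambda)^+$, $\lambda\ge0$. So (2) holds for all such $U$ if and only if

$$\mathbf E\sum_t\big(|d(t)-u|-C\lambda\big)^+\le C\,\mathbf E\sum_t\big(|d'(t)-u|-\lambda\big)^+\quad\text{for all }\lambda\ge0. \tag{15}$$

**Upper bound.** For any integrable process $y'$, define $z'(t)=\mathbf E_ty'(t)$ and $Z_t=\mathbf E_t\sum_sz'(s)$. Let $z$ vanish before $t_1$ and equal $(Z_{t_j}-Z_{t_{j-1}})/(t_{j+1}-t_j)$ on $[t_j,t_{j+1})$. Set $Sy'=z-z'+y'$. The operator $S$ is linear, and by (14) Algorithm S satisfies $d-u=S(d'-u)$.

Since $\mathbf E|Z_{t_j}-Z_{t_{j-1}}|\le2\sum_s\mathbf E|y'(s)|$, we have $\|S\|_{1\to1}\le2n+2$.

Only slots from $t_{j-1}$ onward contribute to $Z_{t_j}-Z_{t_{j-1}}$, and there are at most $M^{n-j+1}$ of them. Also $t_{j+1}-t_j\ge M^{n-j}/2$. Hence $\|S\|_{\infty\to\infty}\le4M+2$.

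Let $C=\max(2n+2,4M+2)$. Split $y'$ into its truncation to $[-\lambda,\lambda]$ and a remainder. Applying the $L^\infty$ bound to the first part and the $L^1$ bound to the second gives (15). For the stated $M$, we have $C=(2+o(1))\ln T/\ln\ln T$.

**Lower bound.** Suppose that a point-prediction controller is $C$-universal. We may assume $C\le\ln T$. Now set

$$M=\lceil\ln T\,\ln\ln T\rceil,\qquad K=\lceil\ln M\rceil,\qquad n=\lfloor\log_MT\rfloor,\qquad \eta=\frac{2C+1}M .$$

Then $n=(1+o(1))\ln T/\ln\ln T$ and $\eta\to0$. For $1\le j\le n$, let $t_j$ be the slot at which $m_j=M^{n-j}$ slots remain.

Consider the *rising* prediction sequence, which starts at $1$ and jumps to $K^j$ at time $t_j$. For $1\le j<n$, let $D_j$ be the total load that the controller schedules before $t_{j+1}$ on this sequence. It depends only on the controller's own randomness. We claim that, almost surely,

$$|D_j-K^j|\le\eta K^j. \tag{16}$$

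To see this, consider the following instance. The prediction starts at $1$. At each $t_i$ with $i\le j$, it moves by $\pm(K^i-K^{i-1})$ with equal probabilities. It freezes after its first downward move, or after $t_j$. By (5), the MPC path $d'$ has total variation at most $\sum_{i\le j}K^i/m_i\le2K^j/m_j$. Since $u$ is its time average, $|d'-u|\le2K^j/m_j$.

By (15), the controller satisfies $|d-u|\le2CK^j/m_j$ almost surely. The scenario in which all moves are upward has positive probability and $X=K^j$. Before $t_{j+1}$ it shows the controller the rising sequence. Therefore

$$|K^j-D_j|=\Big|\sum_{t\ge t_{j+1}}d(t)\Big|\le m_{j+1}\Big(\frac{K^j}T+\frac{2CK^j}{m_j}\Big)\le\eta K^j,$$

which is (16).

Now use a different instance. The prediction starts at $1$. At each $t_j$ it is multiplied by $K$ with probability $1/K$, and otherwise drops to $0$. This is a martingale with $\mathbf EX=1$ and $0\le X\le K^n$. Take $\lambda=K^n/T$ and $d'=(0,\dots,0,X)$. The right side of (15) is then at most $C$.

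For $2\le j<n$, the prediction first becomes zero at $t_{j+1}$ with probability $K^{-j}(1-1/K)$. On that event $X=u=0$, and the controller has seen the rising sequence before $t_{j+1}$. It schedules $D_j-D_{j-1}$ during $[t_j,t_{j+1})$ and $-D_j$ afterwards. By (16),

$$\sum_t\big(|d(t)-u|-C\lambda\big)^+\ge K^j\Big(2-2\eta-\frac{1+\eta}K\Big)-C\lambda m_j .$$

For $j\ge1+n\ln K/\ln M$, we have $C\lambda m_j\le CK^nM^{-j}\le C/M=o(1)$. This covers $(1-o(1))n$ values of $j$. The corresponding events are disjoint, and each contributes at least $2-o(1)$ to the left side of (15), uniformly in $j$. Hence $C\ge(2-o(1))n$.

For the last assertion, suppose only that the $1$-ratio and the $\infty$-ratio are at most $C\le\ln T$. The bound on the $\infty$-ratio suffices for (16). The bound on the $1$-ratio is (15) with $\lambda=0$, whose right side is at most $2C$ on the last instance. The same sum gives $2C\ge(2-o(1))n$. ■
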